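# Causal Reasoning Beyond Bow-Free Graphs: A Complete Identifiability Criterion for Neural ADMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden common causes are a central obstacle to learning causal effects from observations. For non-linear models on acyclic directed mixed graphs (ADMGs), a prominent line of work relies on additive equations and on an assumed "residual faithfulness" condition. It says little about bows, that is, direct effects that are also confounded. We study non-additive autoregressive flows whose mechanisms lie in an infinite-dimensional analytic class containing the usual smooth neural networks. The latent confounders are left nonparametric. We first prove that residual faithfulness holds for every regular copula of the disturbances and almost every choice of their marginals. It follows that bow-free models are identifiable among bow-free models, with no additivity. We then settle arbitrary ADMGs. For generic mechanisms, the true model is the unique sparsest explanation of its distribution if and only if it contains neither of two explicit kinds of bow. In that case, one observational distribution determines the graph and all interventional and counterfactual distributions. We also give a strongly consistent estimator.

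## 1 Introduction

An association between a treatment and an outcome may come from a causal effect, a hidden common cause, or both. ADMGs represent these possibilities by a directed edge, a bidirected edge, and a bow. Before fitting a flexible model on such a graph, one needs to know when the data can determine the answer.

Ashman et al. (2023) proposed learning ADMGs with neural autoregressive flows. They argued that the graph is identifiable when observed and latent effects add and no bow is present. Their argument, which follows Maeda and Shimizu (2021), assumes that two regression residuals containing the same noise are dependent. This assumption carries much of the difficulty, since a wrong model fits exactly by producing unexpected independences between residuals. They left two extensions open: latent effects that modulate observed ones, and confounding between adjacent variables.

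We address the assumption and both extensions in the model

$$X_i=f_i(X_{\mathrm{pa}(i)},E_i),$$

where $f_i$ increases in the disturbance $E_i$, and latent variables make the disturbances dependent. The contributions are:

1. **Residual faithfulness as a theorem (Section 4.1).** Fix the dependence structure of the disturbances and perturb only their marginals, by an arbitrarily small smooth random map. Almost surely, residual faithfulness then holds for all functions in the class at once.
2. **A necessary and sufficient criterion (Sections 4.2 and 4.3).** Bow-free models need no genericity of the mechanisms. On general graphs, with generic mechanisms, the only obstructions are *sealed* and *reversible* bows. For example, one scalar instrument identifies the joint effect of any number of confounded treatments.
3. **Consistent learning (Section 5).** The sparsest flow with nearly independent residuals recovers the graph and the counterfactual maps.

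All proofs are in the appendix.

## 2 Related Work

**Linear models with latent confounding.** Brito and Pearl (2002) proved generic identifiability of the coefficients on a known bow-free graph. Wang and Drton (2023) recover such graphs under non-Gaussianity. Xu et al. (2026) allow bows by using several domains. The closest result to ours is due to Tramontano et al. (2024), who give a complete criterion for linear coefficients on a known ADMG under general confounding. Their genericity assumption is the linear counterpart of our Assumption 2. Our sets $L(i)$ and Lemma 1 adapt their "removable ancestors" to an unknown graph.

**Non-linear models with latent confounding.** Maeda and Shimizu (2021), Ashman et al. (2023) and Pham et al. (2026) assume additivity and residual faithfulness. The last of these gives sufficient conditions for orienting some bows. Li et al. (2024) treat correlated Gaussian errors under a growth restriction. Chernozhukov and Hansen (2005) allow monotone non-additive equations, given a known instrument and a completeness-type condition.

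**Source separation and proof techniques.** Unrestricted non-linear maps can create spurious independence (Hyvärinen and Pajunen, 1999). Manring and Huang (2026) avoid this for independent sources by pairing analytic maps with kinked densities. We also pair analytic maps with non-analytic noise. Here, however, the sources are dependent, and a competing model need only satisfy some pairwise independences, which give no factorization of the joint density. Our proof combines the decoupling method of Costello et al. (2006) with the entropy bounds of Kolmogorov and Tikhomirov (1959).

## 3 Background

### 3.1 Mixed Graphs

An ADMG $G=(G_D,G_B)$ on $V=\{1,\dots,D\}$ has an acyclic set $G_D$ of directed edges and a set $G_B$ of bidirected edges. A *root* is a node without parents. The sets $\mathrm{fa}(i)$, $\mathrm{An}(i)$ and $\mathrm{Sib}(i)$ consist of $i$ together with, respectively, its parents, its ancestors and its bidirected neighbours. Define

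$$L(i)=\{a:\mathrm{Sib}(a)\subseteq \mathrm{Sib}(i)\}.$$

Then $i\in L(i)\subseteq\mathrm{Sib}(i)$, and $a\in L(i)$ implies $L(a)\subseteq L(i)$.

### 3.2 Flows with Latent Confounders

Let $\mathcal A_K$ be the set of smooth real functions on a Euclidean space with

$$|\partial^\alpha\phi(x)|\le \alpha!\,(2+|x|)^{K(|\alpha|+1)}\qquad\text{for all }\alpha,x,$$

and let $\mathcal A=\bigcup_{K\in\mathbb N}\mathcal A_K$. By Taylor expansion and Cauchy's estimates, $\phi\in\mathcal A$ exactly when, around each $x$, it extends holomorphically to a polydisc whose inverse radius is polynomially bounded in $|x|$, with polynomially bounded values. Hence $\mathcal A$ is closed under sums, products and composition. It contains all polynomials and all finite networks with tanh, sigmoid, softplus or GELU activations. We write $\operatorname{dep}\phi=\{a:\partial_a\phi\not\equiv0\}$.

A *model* $M$ on $G$ consists of equations $X_i=f_i(X_{\mathrm{pa}(i)},E_i)$ and a law for $E$ such that:

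- Each $f_i\in\mathcal A$ is an increasing bijection of $\mathbb R$ in its last argument. Its inverse, the *residual* $r_i(x_{\mathrm{fa}(i)})$, also lies in $\mathcal A$.
- $E$ is *Markov* to $G_B$: $E_S\perp E_{S'}$ whenever $S,S'$ are disjoint and no bidirected edge joins them.

The second condition holds whenever $E_i=g_i(U_{\mathrm{pa}(i)},\epsilon_i)$, the latents and noises are independent, and nodes sharing a latent are joined in $G_B$. The $g_i$ may be any measurable functions. In the flow $f_i=m_i(x_{\mathrm{pa}(i)})+s_i(x_{\mathrm{pa}(i)})e_i$, for instance, the latents modulate the effects of the parents.

The map $r=(r_i)_i$ is a diffeomorphism of $\mathbb R^D$ with $\partial_ir_i>0$. Its inverse $F$ has components in $\mathcal A$, and $X=F(E)$.

### 3.3 Generic Marginals

Call a random vector $Z$ *regular* if it and all its subvectors have positive continuous densities, and $\mathbb E\exp(|Z|^\gamma)<\infty$ for some $\gamma>0$. An example is $Z_i=g_i(U)+\epsilon_i$ with bounded $g_i$ and Gaussian $\epsilon_i$.

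Fix a smooth $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. For a dyadic interval $I=[k2^{-\ell},(k+1)2^{-\ell})$ of level $\ell$, put $\beta_I(z)=\beta(2^\ell z-k)$. Fix $0<\delta\le 1/(4\|\beta'\|_\infty)$ and set

$$T_a(z)=z+\delta\sum_{\ell\ge1}2^{-\ell^2}\sum_{I\text{ of level }\ell}\xi_{a,I}\,\beta_I(z),\tag{1}$$

where the $\xi_{a,I}$ are independent and uniform on $[-1,1]$.

Each $T_a$ is smooth, with $\frac12\le T_a'\le\frac32$ and $|T_a(z)-z|\le1$. Every derivative of $T_a-\mathrm{id}$ is $O(\delta)$. The map $T=(T_a)_a$ is drawn once and then fixed. Passing from $Z$ to $T(Z)$ changes neither the copula nor the latent structure.

## 4 Identifiability of ADMGs Under Non-additive SCMs

A complete bidirected graph explains every distribution, so some preference for sparse graphs is needed. This remains true for additive models with independent private noise (Appendix F).

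**Definition 1 (Identifiability).** A *rival* of $M$ is a model $M'$ with the same law of $X$ and with $(|G_B'|,|G_D'|)\le(|G_B|,|G_D|)$ in lexicographic order. The model $M$ is *identifiable* if every rival has $G'=G$ and $r_i'=h_i\circ r_i$ for increasing bijections $h_i$.

The $h_i$ only change the scale on which each disturbance is measured. They leave every interventional and counterfactual distribution unchanged. The assumptions below concern the true model only.

**Assumption 1 (No idle edges).** Each $r_i$ depends on every parent of $i$, and $E_i\not\perp E_j$ whenever $i\leftrightarrow j$.

**Assumption 2 (Residual faithfulness).** If $\phi,\psi\in\mathcal A$ and $\phi(E)\perp\psi(E)$, then $\operatorname{dep}\phi\cap\operatorname{dep}\psi=\emptyset$ and $E_{\operatorname{dep}\phi}\perp E_{\operatorname{dep}\psi}$.

### 4.1 Residual Faithfulness Is Generic

Every regression residual $X_i-g(X_S)$ with $g\in\mathcal A$ is a function of $E$ in $\mathcal A$. Assumption 2 is therefore the version for our models of the condition assumed in earlier work.

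**Theorem 1.** *Let $Z$ be any regular random vector. For almost every $T$ in (1), the law of $E=T(Z)$ satisfies Assumption 2.*

One null set serves for all graphs, all true mechanisms and all rivals. Some restriction on the function class is necessary: $E_1+E_2$ is always independent of the conditional rank of $E_2$ given $E_1+E_2$.

Assumption 2 sharply limits what another model's residuals can be.

**Lemma 1 (Form of alternative residuals).** *Let $M$ satisfy Assumptions 1 and 2, and let $M'$ give the same law of $X$. Then $|G_B'|\ge|G_B|$. If equality holds, there is a graph isomorphism $\sigma:G_B\to G_B'$ such that, for every $v$,*

$$r'_{\sigma(v)}=H_v\circ r,\qquad H_v\in\mathcal A,\qquad v\in\operatorname{dep}H_v\subseteq L(v).$$

### 4.2 Bow-Free Graphs

**Theorem 2.** *Let $M$ be bow-free and satisfy Assumptions 1 and 2. Then every bow-free rival has $G'=G$ and $r_i'=h_i\circ r_i$ for increasing bijections $h_i$. The same holds for every bow-free model with the same law of $X$ that itself satisfies Assumptions 1 and 2, whatever its number of edges.*

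The second sentence is identifiability in the sense of Ashman et al. (2023), extended to non-additive equations and to the mechanisms themselves. Linear and non-linear mechanisms may be mixed freely.

### 4.3 Arbitrary Graphs

With bows, non-linearity becomes useful. We require that the effects of a variable on its different children do not vary in lockstep.

**Assumption 3 (Non-degenerate mechanisms).** For $j\in V$ and $S\subseteq V$, let

$$C(j,S)=\{u\in S: j\to u,\ \mathrm{An}(u)\not\subseteq S\}.$$

For each $j$ and $S$, there is a value of $e_S$ at which the functions

$$e_{V\setminus S}\mapsto(\partial_jr_u)(F(e)),\qquad u\in C(j,S)\cup\{j\},$$

are linearly independent.

**Lemma 2 (Genericity).** *On every graph, Assumption 3 holds for some additive mechanisms given by one-hidden-layer tanh networks. In any family where $f$ and $r$ are jointly analytic in their inputs and weights $\theta\in\mathbb R^p$, it holds for almost every $\theta$ as soon as it holds for one.*

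**Lemma 3 (Parents cannot be cancelled).** *Under Assumption 3, let $H\in\mathcal A$ and $u\in\operatorname{dep}H$. If $\mathrm{An}(u)\not\subseteq\operatorname{dep}H$, then $\mathrm{fa}(u)\subseteq\operatorname{dep}(H\circ r)$.*

**Definition 2 (The two obstructions).** An edge $j\to i$ is *sealed* if either

- $\mathrm{An}(j)\subseteq L(i)$, or
- $j\in L(i)$ and $\mathrm{pa}(j)\subseteq\mathrm{pa}(i)$.

It is *reversible* if all of the following hold:

- $j$ is a root and $\mathrm{An}(i)\subseteq L(j)$;
- the edge is the only directed path from $j$ to $i$;
- $x_j\mapsto r_i(x)$ is a bijection of $\mathbb R$ for all values of the other arguments, and its inverse, as a function of all its arguments, lies in $\mathcal A$.

Both kinds of edge are bows. Only the last condition involves the mechanism. It fails, for example, if an additive mechanism is bounded or non-monotone in $x_j$.

**Theorem 3 (Complete criterion).** *Let $M$ satisfy Assumptions 1–3.*

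*(a) $M$ is identifiable if and only if it has no sealed edge and no reversible edge.*

*(b) Among models on the same graph $G$ with the same law of $X$, the residual $r_i$ is unique up to an increasing bijection if and only if no edge into $i$ is sealed.*

By Theorem 1 and Lemma 2, the criterion applies to every regular copula that is Markov to $G_B$ and dependent along its edges, for almost all marginals and almost all weights of a sufficiently wide network. The obstructions have causal consequences. A sealed edge gives a rival with different interventional distributions, and a reversible edge gives a rival in which the edge points the other way.

## 5 Learning the ADMG from Data

For real random variables define

$$\rho(Y,Y')=\sup_{\chi,\chi'}|\operatorname{Cov}(\chi(Y),\chi'(Y'))|,$$

where the supremum is over $1$-Lipschitz functions bounded by $1$ in absolute value. It vanishes exactly under independence.

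Score a graph $G'$ with residuals $r'$ by the largest value of $\rho(r_i'(X),r_j'(X))$ over distinct $i,j$ not joined in $G_B'$, or by $0$ if there is no such pair. Fix $K$. Given $n$ independent observations, consider all flows with $f_i',r_i'\in\mathcal A_K$ whose empirical score is at most $n^{-1/4}$. Let $(\hat G,\hat f,\hat r)$ be any lexicographically sparsest one.

**Theorem 4 (Consistency).** *Let $M$ satisfy Assumptions 1–3 and have no sealed or reversible edge. Suppose $E$ is regular and all $f_i,r_i\in\mathcal A_K$. Then, almost surely, $\hat G=G$ for all large $n$, and the counterfactual maps converge locally uniformly:*

$$\hat f_i\big(\tilde x_{\mathrm{pa}(i)},\hat r_i(x)\big)\longrightarrow f_i\big(\tilde x_{\mathrm{pa}(i)},r_i(x)\big).$$

*If $G$ is bow-free and only bow-free graphs are searched, Assumption 3 is unnecessary.*

The estimator needs no model for the latent variables.

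## 6 Examples

The table compares Theorem 3(a) with the linear criterion of Tramontano et al. (2024, Theorem 3.8). Each set in the second column is a bidirected clique.

| Directed edges | Confounded sets | Linear, graph known | Non-linear, graph unknown |
|---|---|---|---|
| $x\to y$ | $\{x,y\}$ | no | no (sealed) |
| $z\to x\to y$ | $\{x,y\}$ | yes | yes |
| $z\to x\to y$, $z\to y$ | $\{x,y\}$ | no | no (sealed) |
| $z\to x_k\to y$ for $k\le m$, with $m\ge2$ | $\{x_1,\dots,x_m,y\}$ | no | **yes** |
| $z\to w\to x\to y$, $z\to y$ | $\{w,x,y\}$ | no | **yes** |
| $x\to y$ | $\{z,x\}$, $\{x,y\}$ | yes | yes, unless $r_y$ is invertible in $x$ within $\mathcal A$ |

The linear criterion needs a separate, vertex-disjoint path for each parent. The fourth row shows that this counting constraint disappears for non-linear mechanisms. In the fifth row, everything is identified although the only unconfounded variable affects the outcome directly.

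## 7 Conclusion and Future Work

Generically, neither additivity nor bow-freeness is needed to identify a neural ADMG. Sealed and reversible bows are the only obstructions.

The results have limits. The latents enter each equation through one monotone disturbance, and ReLU networks are not covered. Theorem 1 concerns generic smooth marginals, and exactly Gaussian disturbances violate Assumption 2. The rivals built for necessity respect the ADMG, but may use latents with more than two children. Theorem 4 provides neither a rate nor an efficient algorithm, and these are natural next questions.

## References

- Ashman, M., Ma, C., Hilmkil, A., Jennings, J., Zhang, C. (2023). Causal reasoning in the presence of latent confounders via neural ADMG learning. *ICLR*.
- Brito, C., Pearl, J. (2002). A new identification condition for recursive models with correlated errors. *Structural Equation Modeling* 9.
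- Chernozhukov, V., Hansen, C. (2005). An IV model of quantile treatment effects. *Econometrica* 73.
- Costello, K., Tao, T., Vu, V. (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135.
- Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4.
- Hyvärinen, A., Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Kolmogorov, A., Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Li, C., Shen, X., Pan, W. (2024). Nonlinear causal discovery with confounders. *JASA* 119.
- Maeda, T. N., Shimizu, S. (2021). Causal additive models with unobserved variables. *UAI*.
- Manring, I., Huang, K. (2026). Kinks vs. smoothness: identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926.
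- Pham, T., Maeda, T. N., Shimizu, S. (2026). Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*.
- Tramontano, D., Drton, M., Etesami, J. (2024). Parameter identification in linear non-Gaussian causal models under general confounding. arXiv:2405.20856.
- Wang, Y. S., Drton, M. (2023). Causal discovery with unobserved confounding and non-Gaussian data. *JMLR* 24.
- Xu, D., Hyvärinen, A., Magliacane, S. (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.

# Appendix

## A Proof of Theorem 1

We show that a fixed pair $(\phi,\psi)$ is extremely unlikely to be nearly independent by accident. A union bound over a net then handles all pairs.

### A.1 A Covering Bound

**Lemma 4.** *For $R\ge1$ and $0<\eta<\frac12$, the class $\mathcal A_K$ on $\mathbb R^D$ can be split into at most $\exp\big(C(R+\log\frac1\eta)^C\big)$ sets of diameter at most $\eta$ in the supremum norm on $[-R,R]^D$. Here $C=C(K,D)$.*

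*Proof.* On this cube, $|\partial^\alpha\phi|\le\alpha!\Lambda^{|\alpha|+1}$ with $\Lambda=(2+\sqrt DR)^K$. Split it into $O((R\Lambda)^D)$ cubes of side at most $1/(2D\Lambda)$. On each, the Taylor polynomial of degree $k$ has error at most $\Lambda2^{-k-1}$, which is at most $\eta/4$ for some $k=O(\log(\Lambda/\eta))$. In coordinates rescaled to the small cube, it has at most $(k+1)^D$ coefficients, each bounded by $\Lambda$. Classify the functions by rounding these coefficients to multiples of $\eta/(4(k+1)^D)$. ∎

### A.2 Reduction to Countably Many Cases

Write $q_S$ for the density of $Z_S$. Since $T$ acts by coordinatewise bijections, $E_A\perp E_B$ if and only if $Z_A\perp Z_B$. A violation of Assumption 2 is thus an independent pair $\phi(E),\psi(E)$ whose sets $A=\operatorname{dep}\phi$ and $B=\operatorname{dep}\psi$ either intersect, or are disjoint with $q_{A\cup B}\not\equiv q_Aq_B$.

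Fix such nonempty sets $A,B$, an integer $K$, a rational $\kappa>0$, a closed dyadic cube $Q$ and a closed rational cube $Q'$. If $A\cap B=\emptyset$, require that $q_{A\cup B}-q_Aq_B$ has no zero on $Q$. Let $\mathcal P$ consist of the pairs in $\mathcal A_K^2$ with $\operatorname{dep}\phi=A$, $\operatorname{dep}\psi=B$, and

$$|\partial_a\phi|\ge\kappa\ \ (a\in A),\qquad|\partial_b\psi|\ge\kappa\ \ (b\in B)\qquad\text{on }Q'.$$

A nonzero analytic function has a nowhere dense zero set, and $T$ is a homeomorphism. So every violating pair belongs to one of these countably many classes, with $T(Q)\subseteq Q'$. It suffices to prove that, for fixed data, the following event is null:

$$T(Q)\subseteq Q'\quad\text{and}\quad\phi(E)\perp\psi(E)\text{ for some }(\phi,\psi)\in\mathcal P.\tag{2}$$

Below, positive constants depend only on these data, $\delta$, $\beta$ and the law of $Z$. Put $d=|A|+|B|$.

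### A.3 One Pair

**Lemma 5.** *For all large $\ell$, uniformly over $(\phi,\psi)\in\mathcal P$,*

$$\Pr\nolimits_T\Big(T(Q)\subseteq Q',\ \rho(\phi(E),\psi(E))\le2^{-3d\ell^2}\Big)\le2^{-N/2^d},\qquad N=\lfloor2^{\ell/(4D)}\rfloor.$$

*Proof.* Let $\tau=2^{-\ell}$, and condition on all coefficients of levels other than $\ell$. The level-$\ell$ bumps vanish at the endpoints of level-$\ell$ intervals. Hence the image $T_a(I)$ of each such interval is now fixed. For large $\ell$, so is $T(Q)$, and we may assume $T(Q)\subseteq Q'$.

*Step 1: choosing intervals.* Let $\Sigma=A\sqcup B$ be the disjoint union. Call its $d$ elements *slots*, and let $a(s)$ be the coordinate of slot $s$. A coordinate in $A\cap B$ has two slots.

We choose level-$\ell$ intervals $I_{s,m}$, for $s\in\Sigma$ and $1\le m\le N$, in side $a(s)$ of $Q$. An *$A$-box* is a product, over $a\in A$, of one chosen interval with coordinate $a$. Define $B$-boxes likewise. We require:

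1. Chosen intervals with the same coordinate are distinct.
2. The images of distinct $A$-boxes under $\phi\circ T$ are at least $\tau$ apart, and likewise for $B$-boxes under $\psi\circ T$.

To obtain them, draw independent uniform points $y_{s,m}$ in side $a(s)$ of $T(Q)$. Let $I_{s,m}$ be the interval whose image contains $y_{s,m}$. These points form a grid in $\mathbb R^A$ with at most $(2N)^D$ elements.

For two distinct grid points $y,y'$, some drawn variable occurs in $y$ but not in $y'$. The function $\phi$ is monotone in that variable, with slope at least $\kappa$ in absolute value. So for any constant $C$,

$$\Pr(|\phi(y)-\phi(y')|\le C\tau)=O(\tau).$$

The same holds for $\psi$. Box images have diameter $O(\tau)$, and two given intervals coincide with probability $O(\tau)$. The requirements therefore fail with probability $O(N^{2D}\tau)=O(\tau^{1/2})<1$. Fix a successful choice.

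*Step 2: test functions.* Let $P_m=\prod_sI_{s,m}$, with the product over the slots of $A$. Let $P_m'$ be the corresponding product over the slots of $B$. Pick $t_m\in\phi(T(P_m))$. Define

$$\chi_m(t)=c_0(t-t_m)^{|A|}\quad\text{on }\phi(T(P_m)),$$

and $\chi_m=0$ on the images of all other $A$-boxes. For a small constant $c_0$, requirement 2 makes this function $1$-Lipschitz and bounded by $1$. Extend it to $\mathbb R$ with these properties. On $T(P_m)$,

$$\Big(\prod_{a\in A}\partial_a\Big)(\chi_m\circ\phi)=c_0\,|A|!\prod_{a\in A}\partial_a\phi+O(\tau).\tag{3}$$

For large $\ell$, this has constant sign and is bounded away from zero. Define $\chi_m'$ in the same way from $\psi$ and $P_m'$.

*Step 3: a mixed difference.* Condition also on the level-$\ell$ coefficients of all unchosen intervals. What remains are $d$ independent blocks $\xi_s=(\xi_{s,m})_{m\le N}$. Let $\mu$ be the law of $(Z_A,Z_B)$ minus the product of the laws of $Z_A$ and $Z_B$, a signed measure on $\mathbb R^A\times\mathbb R^B$. The covariance of the $m$th pair of tests is

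$$\Gamma_m(\xi)=\int\chi_m(\phi(Tz))\,\chi_m'(\psi(Tz'))\,d\mu(z,z').$$

Take independent copies $\xi^0,\xi^1$. For $\omega\in\{0,1\}^\Sigma$ write $\xi^\omega=(\xi_s^{\omega_s})_s$, and put

$$\Delta_m=\sum_\omega(-1)^{|\omega|}\,\Gamma_m(\xi^\omega).$$

Move the sum inside the integral. Each of the $d$ coordinates of $(z,z')$ involves at most one block. If some coordinate lies in no chosen interval, then some block is absent and the alternating sum vanishes. Otherwise $z$ lies in an $A$-box and $z'$ in a $B$-box. By Step 2, only $P_m\times P_m'$ then contributes.

On that set the alternating sum factors into a part for $A$ and a part for $B$. By the mean value theorem and (3), it equals

$$\Theta(z,z')\prod_{s\in\Sigma}\delta2^{-\ell^2}(\xi^0_{s,m}-\xi^1_{s,m})\,\beta_{I_{s,m}}\big((z,z')_s\big),$$

where $\Theta$ has constant sign and is bounded away from zero.

On the same set, $\mu$ has a density of constant sign that is bounded away from zero. If $A\cap B=\emptyset$, the density is $q_{A\cup B}-q_Aq_B$. Otherwise the joint law gives the set no mass, because a shared coordinate cannot lie in two disjoint intervals. The density is then $-q_A(z)q_B(z')$. Since $\int\beta_I\ge\tau/2$, in both cases

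$$|\Delta_m|\ge c\,(\tau2^{-\ell^2})^d\prod_s|\xi^0_{s,m}-\xi^1_{s,m}|.\tag{4}$$

*Step 4: decoupling.* Let $\mathcal E=\{\xi:|\Gamma_m(\xi)|\le2^{-3d\ell^2}\text{ for all }m\}$. Under our conditioning, it contains the event in the lemma. Applying Cauchy–Schwarz once for each block gives

$$\Pr(\mathcal E)^{2^d}\le\Pr(\xi^\omega\in\mathcal E\text{ for all }\omega).$$

On the event on the right, $|\Delta_m|\le2^d2^{-3d\ell^2}$. By (4),

$$\prod_s|\xi^0_{s,m}-\xi^1_{s,m}|\le C2^{-d\ell^2}\qquad\text{for every }m\le N.$$

These $N$ events are independent, and each has probability at most $\frac12$ for large $\ell$. Hence $\Pr(\mathcal E)\le2^{-N/2^d}$. Averaging over the conditioned coefficients finishes the proof. ∎

### A.4 All Pairs

Put $\eta=2^{-3d\ell^2}/12$. By the tail condition and $|T_a(z)-z|\le1$, there is $R=O(\ell^{2/\gamma})$ with $\Pr(E\notin[-R,R]^D)\le\eta$ for every $T$. Lemma 4 gives a deterministic subset of $\mathcal P$, of size $\exp(\ell^{O(1)})$, that approximates each pair in $\mathcal P$ within $\eta$ on this cube.

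Such an approximation changes each test variable by at most $3\eta$ in $L^1$, and so changes $\rho$ by at most $12\eta$. On the event (2), some pair in the subset therefore has $\rho\le2^{-3d\ell^2}$. By Lemma 5, the event (2) lies in an event of probability at most

$$\exp(\ell^{O(1)})\,2^{-N/2^d}.$$

This tends to zero, because $N$ grows exponentially in $\ell$. ∎

## B Proofs of Lemma 1 and Theorem 2

Write $\Phi=r'\circ F$. This is a diffeomorphism with components in $\mathcal A$, and $\Phi(E)$ has the law of the disturbances of $M'$. Assumptions 1 and 2 give:

> (∗) If distinct nodes $i,k$ are not joined in $G_B'$, then $\operatorname{dep}\Phi_i$ and $\operatorname{dep}\Phi_k$ are disjoint and no edge of $G_B$ joins them.

This is the only use of the Markov property of $M'$ in the identifiability proofs. Pairwise independence therefore suffices.

### B.1 Proof of Lemma 1

The Jacobian determinant of $\Phi$ is nonzero, so there is a permutation $\sigma$ with $v\in\operatorname{dep}\Phi_{\sigma(v)}$ for all $v$. Take any such $\sigma$ and put $H_v=\Phi_{\sigma(v)}$. By (∗), $\sigma$ maps edges of $G_B$ to edges of $G_B'$. Thus $|G_B'|\ge|G_B|$, and equality makes $\sigma$ an isomorphism.

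In that case, let $a\in\operatorname{dep}H_v$ and $w\notin\mathrm{Sib}(v)$. Then $\sigma(v)$ and $\sigma(w)$ are distinct and not joined, and $w\in\operatorname{dep}H_w$. By (∗), $w\notin\mathrm{Sib}(a)$. Hence $a\in L(v)$. ∎

### B.2 Proof of Theorem 2

Let $M'$ be bow-free, with the same law and with $|G_B'|=|G_B|$. Number the nodes in a topological order of $G$. We show by downward induction on $k$ that $\Phi_k$ is the only component depending on $e_k$.

Suppose this holds for all indices above $k$. Then $\sigma(i)=i$ for $i>k$. Differentiating $r'=\Phi\circ r$ gives

$$\partial_kr_i'=(\partial_k\Phi_i\circ r)\,\partial_kr_k+\mathbf 1\{i>k\}\,(\partial_i\Phi_i\circ r)\,\partial_kr_i.\tag{5}$$

Taking $i=k$ shows that $k\in\operatorname{dep}\Phi_k$.

Suppose also that $k\in\operatorname{dep}\Phi_i$ for some $i\ne k$. By (∗), $i\leftrightarrow k$ in $G'$. As $G'$ is bow-free, the left side of (5) vanishes identically. The first term on the right does not, so $i>k$ and $k\to i$ in $G$. But then $\sigma(i)=i$, and Lemma 1 gives $k\in L(i)\subseteq\mathrm{Sib}(i)$. This is a bow in $G$, a contradiction.

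Thus $r_i'=h_i\circ r_i$ for all $i$, and $h_i$ is an increasing bijection because both residuals are increasing bijections in $x_i$. Also $\sigma$ is the identity, so $G_B'=G_B$. Assumption 1 gives $G_D'\supseteq G_D$.

For a rival, Lemma 1 supplies $|G_B'|=|G_B|$, and the edge count then forces $G_D'=G_D$. If instead $M'$ satisfies Assumptions 1 and 2, apply Lemma 1 and the argument above in both directions. ∎

## C Proofs of Lemmas 2 and 3

A family of $k$ functions is linearly independent exactly when its matrix of values at some $k$ points has nonzero determinant. Assumption 3 is therefore certified by finitely many nonzero determinants. Each is analytic in $e_S$, so the independence in Assumption 3 holds for a dense set of $e_S$.

### C.1 Proof of Lemma 2

Number the nodes topologically. Put $\Pi_0=1$, $k_u=\Pi_{u-1}+2$ and $\Pi_u=k_u\Pi_{u-1}$. Consider

$$r_u(x)=x_u-\Big(\sum_{p\in\mathrm{pa}(u)}x_p\Big)^{k_u}.$$

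Set $e_S=0$ and $e_a=t$ for $a\notin S$. By induction, $F_u$ becomes a polynomial in $t$ with nonnegative coefficients and degree at most $\Pi_u$. It is nonconstant exactly when $\mathrm{An}(u)\not\subseteq S$.

For $u\in C(j,S)$, the sum over the parents of $u$ has degree between $1$ and $\Pi_{u-1}$. So the degree of $(\partial_jr_u)\circ F$ lies strictly between $\Pi_{u-1}$ and $\Pi_u$. These degrees are positive and distinct, while $\partial_jr_j=1$. Assumption 3 follows.

One-hidden-layer tanh networks approximate any $C^1$ function and its gradient uniformly on compact sets (Hornik, 1991). A close enough approximation of the polynomials above keeps all certifying determinants nonzero. Finally, in an analytic family each determinant is analytic in $\theta$. If it is nonzero somewhere, its zero set is null. ∎

### C.2 Proof of Lemma 3

Let $S=\operatorname{dep}H$. Suppose $j\in\mathrm{fa}(u)$ and $\partial_j(H\circ r)\equiv0$. Then

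$$\sum_{w\in S:\ j\in\mathrm{fa}(w)}\partial_wH(e_S)\,(\partial_jr_w)(F(e))=0.\tag{6}$$

Consider a term with $w\notin C(j,S)\cup\{j\}$. For such a term, $\mathrm{An}(j)\subseteq\mathrm{An}(w)\subseteq S$. Both $(\partial_jr_w)\circ F$ and the positive function $(\partial_jr_j)\circ F$ then depend on $e_S$ alone. The term is therefore a function of $e_S$ times $(\partial_jr_j)\circ F$.

So (6) is a linear relation among the functions in Assumption 3, with coefficients that depend only on $e_S$. These coefficients vanish on a dense set, hence everywhere.

If $j\ne u$, then $u\in C(j,S)$ and its coefficient is $\partial_uH$. If $j=u$, then $\mathrm{An}(j)\not\subseteq S$, so no terms were absorbed and the coefficient of $j$ is $\partial_uH$. Either way $\partial_uH\equiv0$, a contradiction. ∎

## D Proof of Theorem 3

### D.1 Necessity

If $\operatorname{dep}H_v\subseteq L(v)$ for all $v$, then $(H_v(E))_v$ is Markov to $G_B$. To see this, let $a\in L(v)$ and $a'\in L(v')$ with $a'\in\mathrm{Sib}(a)$. Then $a'\in\mathrm{Sib}(v)$, so $v\in\mathrm{Sib}(a')\subseteq\mathrm{Sib}(v')$. Disjoint, unjoined sets of nodes therefore use disjoint, unjoined sets of disturbances.

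*Sealed edges.* Let $j\to i$ be sealed. Put $\zeta(x)=x_j$ if $\mathrm{An}(j)\subseteq L(i)$, and $\zeta=r_j$ otherwise. In both cases $\zeta$ is a function of $x_{\mathrm{pa}(i)}$, and $j\in\operatorname{dep}(\zeta\circ F)\subseteq L(i)$. Change only the $i$th equation, to

$$r_i'=r_i+\zeta,\qquad f_i'(x,e)=f_i(x,e-\zeta(x)).$$

With $E'=r'(X)$, this is a rival on the same graph. Its residual $r_i'$ is not a function of $r_i$.

Under $\mathrm{do}(X_{\mathrm{pa}(i)}=x)$, the rival replaces $E_i$ by $E_i'-\zeta(x)$. The two have the same law for at most one value of $\zeta(x)$. So the interventional distributions differ.

*Reversible edges.* Let $j\to i$ be reversible. Make $i$ a root, with $r_i'=x_i$. Give $j$ the parents $\mathrm{fa}(i)\setminus\{j\}$ and the residual $r_j'=\pm r_i$. Since $\partial_jr_i$ never vanishes, one sign makes this increasing in $x_j$. Keep all other equations.

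The number of directed edges is unchanged. A directed cycle would require an old path from $j$ to another parent of $i$, which is excluded. Finally, $E_j'=\pm E_i$, and $E_i'=X_i$ is a function of $E_{L(j)}$. Thus $E'$ is Markov to $G_B$ with the labels $i$ and $j$ exchanged. This is a rival containing $i\to j$.

### D.2 Sufficiency

Let $M'$ be a rival. Take $\sigma$ and $H_v$ from Lemma 1, and put $S_v=\operatorname{dep}H_v$. Primes denote families in $G'$.

**Claim.** *Suppose $v$ is not a root, no edge into $v$ is sealed, and $\mathrm{fa}'(\sigma(v))=\mathrm{fa}(v)$. Then $S_v=\{v\}$.*

We have $\mathrm{An}(v)\not\subseteq L(v)$, since otherwise every edge into $v$ would be sealed. Let $W=S_v\setminus\{v\}$.

Suppose some $u\in W$ had $\mathrm{An}(u)\not\subseteq S_v$. Lemma 3 would give $\mathrm{fa}(u)\subseteq\mathrm{fa}(v)$. Then $u\to v$ and, by acyclicity, $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$. As $u\in L(v)$, this edge would be sealed.

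So every $u\in W$ has $\mathrm{An}(u)\subseteq S_v$. Moreover $v\notin\mathrm{An}(u)$, because $\mathrm{An}(v)\not\subseteq S_v$. Hence $W$ is closed under taking ancestors, and $x_W\mapsto r_W(x)$ is a bijection. We can write

$$r'_{\sigma(v)}(x)=\tilde H(x_W,r_v(x)).$$

No node of $W$ is a parent of $v$, since that edge would be sealed. The left side depends only on $x_{\mathrm{fa}(v)}$, and $r_v$ is onto. So $\tilde H$ does not depend on $x_W$, and $W=\emptyset$. This proves the claim.

Whenever $S_v=\{v\}$, the function $H_v$ is a bijection of $\mathbb R$. Indeed, as a component of a diffeomorphism, it is onto and has no critical point.

**Part (b).** If $G'=G$, then $\Phi$ is triangular with positive diagonal derivatives, so we may take $\sigma$ to be the identity. The claim handles a non-root $i$. For a root, both residuals are increasing bijections of $x_i$.

**Part (a).** Assume that no edge is sealed or reversible.

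*Step 1: the families match.* For a non-root $v$ we have $\mathrm{An}(v)\not\subseteq S_v$, so Lemma 3 gives $\mathrm{fa}(v)\subseteq\mathrm{fa}'(\sigma(v))$. For a root, $|\mathrm{fa}(v)|=1\le|\mathrm{fa}'(\sigma(v))|$. Since $|G_B'|=|G_B|$, we have $|G_D'|\le|G_D|$. Summing over $v$ forces equality throughout. With the claim, this gives

$$\mathrm{fa}'(\sigma(v))=\mathrm{fa}(v),\qquad r'_{\sigma(v)}=H_v(r_v)\qquad\text{for non-roots }v.\tag{7}$$

For a root $v$, the node $i=\sigma(v)$ is a root of $G'$. So $r_i'$ is a bijective function of $x_i$ alone, and $S_v=\operatorname{dep}F_i$. This set contains $i$ and lies in $\mathrm{An}(i)$. It is closed under taking ancestors, since otherwise Lemma 3 would make $r_i'$ depend on at least two variables. Therefore

$$v\in S_v=\mathrm{An}(\sigma(v))\subseteq L(v)\qquad\text{for roots }v.\tag{8}$$

*Step 2: $\sigma$ fixes every non-root.* Otherwise, let $i$ be the first non-root moved by $\sigma$ in a topological order of $G$, and put $j=\sigma(i)$. By (7), $j$ is a parent of $i$. By injectivity $j$ is also moved, so $j$ is a root. We verify the remaining conditions for $j\to i$ to be reversible.

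The property $\mathrm{An}(w)\subseteq L(j)$ holds for $w=j$, and it passes from $w$ to $\sigma(w)$. For a non-root $w$, this is because $\sigma(w)\in\mathrm{fa}(w)$. For a root $w$, (8) gives $\mathrm{An}(\sigma(w))\subseteq L(w)\subseteq L(j)$. Since $i$ lies on the $\sigma$-cycle of $j$, we obtain $\mathrm{An}(i)\subseteq L(j)$.

Suppose $G$ contains a path $j\to u_1\to\dots\to u_k\to i$ with $k\ge1$. Its inner nodes are non-roots preceding $i$. They are fixed by $\sigma$ and keep their parents in $G'$. Also $u_k\in\mathrm{fa}(i)=\mathrm{fa}'(j)$. This creates a directed cycle in $G'$, so no such path exists.

Finally, $r_j'=H_i(r_i)$. Hence $r_i$ is a bijection in $x_j$, with inverse $e\mapsto f_j'(x_{\mathrm{pa}'(j)},H_i(e))$, which lies in $\mathcal A$. The edge is reversible, a contradiction.

*Step 3: conclusion.* Now $\sigma$ permutes the roots, and (8) reads $v\in S_v=\{\sigma(v)\}$. Thus $\sigma$ is the identity, $G'=G$, and $r_v'=H_v(r_v)$ for every $v$. Each $H_v$ is increasing because both residuals increase in $x_v$. ∎

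## E Proof of Theorem 4

Since $F$ grows polynomially, $\mathbb E\exp(|X|^{\gamma'})<\infty$ for some $\gamma'>0$. Put $\eta=n^{-3/10}$, and choose $R=(\log n)^{O(1)}$ with $\Pr(X\notin[-R,R]^D)\le\eta$.

On this cube, members of $\mathcal A_K$ are bounded by some $\Lambda=(\log n)^{O(1)}$. The test functions $\chi$, restricted to $[-\Lambda,\Lambda]$, have an $\eta$-net of logarithmic size $O(\Lambda/\eta)$. With Lemma 4, this gives an $O(\eta)$-net on the cube for all functions $\chi\circ\phi$ and their pairwise products. Its logarithmic size is $n^{3/10}(\log n)^{O(1)}$, whereas $n\eta^2=n^{4/10}$.

Apply Hoeffding's inequality to the net and to the indicator of the cube, and then the Borel–Cantelli lemma. Almost surely, the empirical and population scores differ by $O(n^{-3/10})$, uniformly over all candidates.

The true model is therefore eventually admissible. So $\hat G$ is eventually at least as sparse as $G$, and the population score of the estimate tends to zero.

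By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $\hat G$ is constant and $\hat f,\hat r$ converge locally uniformly with all derivatives. The limits lie in $\mathcal A_K$ and remain increasing and mutually inverse. By dominated convergence, their population score is zero.

Only pairwise independence was needed for (∗). Hence Theorem 3, or Theorem 2 in the bow-free case, shows that the limit has graph $G$ and residuals $h_i\circ r_i$. Its counterfactual maps are the true ones. Since the subsequence was arbitrary, the theorem follows. ∎

## F Additivity and Bow-Freeness Alone Do Not Suffice

Let $X_1=\epsilon_1$ and $X_2=\tanh(X_1)+\epsilon_2$, with independent logistic noises. The density $p$ of $X$ satisfies $|\partial^\alpha p|\le C_\alpha p$ for every $\alpha$. For small $s>0$,

$$w=(1-s^2\partial_1^2)(1-s^2\partial_2^2)\,p$$

is therefore a positive probability density.

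A Laplace variable of scale $s$ has characteristic function $1/(1+s^2t^2)$. So $p$ is also the density of $(U_1+\epsilon_1',U_2+\epsilon_2')$, where $U\sim w$ and the $\epsilon_i'$ are independent Laplace noises. The vector $U$ can be written as a Borel function of one scalar latent variable.

Thus the bow-free graphs $1\to2$ and $1\leftrightarrow2$ generate the same distribution with additive independent noise. When latent mechanisms are unrestricted, one must either prefer sparse confounding or impose faithfulness on both models. Theorem 2 covers both options.
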